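# Half a qubit per spin: optimal exact quantum models of Ising chains with weak long-range couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum models can lower the memory entropy needed to simulate a thermal spin chain. We ask whether they also shrink the register needed to simulate a single chain exactly. For an Ising chain with pair couplings of range exactly $R$, at finite positive temperature, every classical model needs $R$ bits. We show that a quantum model with one pure state per causal state needs $R$ qubits. With mixed memory states, the minimum is exactly $\lceil R/2\rceil$ qubits in two regimes, in any magnetic field. The first is every temperature at least $27$ times the total coupling strength. The second is every fixed temperature, when a summable sequence of couplings is truncated at a sufficiently large range. Some condition is necessary: if the longest coupling outweighs all the others together, $R$ qubits are required at low temperature. For such chains, heating halves the quantum memory (up to rounding) and leaves the classical memory unchanged.

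---

A machine that reproduces a stochastic process must carry information from each output to the next. Computational mechanics uses the smallest such memory to measure structure [1], and the Ising chain was one of its early test cases [2]. The memory has two natural sizes. Its entropy governs the cost of running many simulations together, while its dimension governs the cost of running one.

Quantum models can lower the entropy [3]. Suen, Thompson, Garner, Vedral and Gu [4] found the least entropy for the nearest-neighbour Ising chain. They showed that its temperature dependence differs from the classical one, and that mixed memory states give no further saving. A single instance of their chain still occupies one bit or one qubit, and they asked whether such divergences can appear in single-shot measures.

Savings in dimension have since been found for other processes [5–8], including unbounded savings over classical predictors [9]. Riechers and Elliott [10] showed that the quantum dimension is at least the square root of the dimension of the smallest linear model, and gave a process attaining this bound. For Ising chains of longer range, the known advantages are entropic [11] or approximate [12]. The exact models in those works occupy all $2^R$ dimensions, and we know of no earlier exact construction for these chains that uses fewer.

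Here we construct exact models on $\lceil R/2\rceil$ qubits, which is optimal. They exist whenever the distant couplings are weak enough, in a sense made explicit below. This covers all pair couplings at high temperature. It also covers the Dyson–Ising couplings $J_k\propto k^{-\alpha}$, $\alpha>1$, at every fixed temperature once the range is large. The memory states are mixed, and for even $R$ no pure-state model attains this size. Together with a low-temperature bound for chains dominated by their longest coupling, this answers the question of Ref. [4] affirmatively.

**Framework.** Consider a stationary process with outputs $c\in\{\pm1\}$. We write $\overleftarrow{x}$ for a past, and $\overleftarrow{x}c$ for that past extended by $c$. Two pasts belong to the same *causal state* if they predict the same future statistics. Logarithms are in base two.

**Definition 1 (Models).** *A model of dimension $d$ consists of completely positive (CP) maps $\mathcal E_\pm$ on $d\times d$ matrices, whose sum preserves the trace, and a density matrix $\rho(\overleftarrow{x})$ for each past, such that*
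$$\mathcal E_c\big(\rho(\overleftarrow{x})\big)=P(c\,|\,\overleftarrow{x})\,\rho(\overleftarrow{x}c).\tag{1}$$
*The model is pure if all its states have rank one. It is classical if they are all diagonal in one basis.*

The pure models are those of Definition 1 in Ref. [4], and the general ones are those of Lemma 3 there. Our classical models need not be unifilar.

**Definition 2 (Single-shot quantum memory).** *The single-shot quantum memory $Q$ of a process is the least value of $\lceil\log d\rceil$ over its models.*

**Spin chains.** We scan, from left to right, the thermal state of
$$\mathcal H=-\sum_i\sum_{k=1}^R J_k\,s_is_{i+k}-B\sum_i s_i,\qquad s_i=\pm1 .$$
Throughout, $J_R\neq0$ and $0<T<\infty$. The field and the signs of the couplings are arbitrary. We put $\beta=1/T$, and $J_k=0$ for $k>R$.

A *window* $x=(x_1,\dots,x_R)$ lists the latest spins, with $x_k$ the spin of *age* $k$, emitted $k$ steps ago. Emitting $c$ changes the window to $x^c=(c,x_1,\dots,x_{R-1})$ and carries the Boltzmann weight
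$$w(c,x)=\exp\Big[\beta c\Big(B+\sum_kJ_kx_k\Big)\Big].$$
The transfer matrix has entries $W(x,x^c)=w(c,x)$ and is zero elsewhere. It is primitive, so it has a Perron eigenvalue $\mu$ with a positive right eigenvector $h$. In the thermodynamic limit, the standard transfer-matrix solution gives
$$P(c\,|\,x)=\frac{w(c,x)\,h(x^c)}{\mu\,h(x)}.\tag{2}$$
Longer windows give the same process, since $h(x_1,\dots,x_R)$ remains a positive eigenvector with eigenvalue $\mu$.

**Simplest classical models.** Storing the window takes $R$ bits. A known rank argument [5, 10, 13] shows that this is classically optimal, and limits any quantum saving.

**Lemma 1 (Rank bounds).** *The causal states of the chain are its $2^R$ windows. Every classical model has $d\ge2^R$, and every model has $d\ge 2^{R/2}$. In particular, $Q\ge\lceil R/2\rceil$.*

**Quantum models.** The usual quantum constructions assign one pure state to each causal state [3, 4, 14], possibly with adjustable phases [8]. None of them can reduce the dimension here.

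**Lemma 2 (Limits of pure states).** *A pure model whose state depends only on the causal state has $d\ge2^R$. If $R$ is even, no pure model has $d=2^{R/2}$, however it encodes the past.*

We therefore use mixed states. The next lemma lets us work with Boltzmann weights, which factorize over the stored spins. It is the usual normalization of a finitely correlated state [15].

**Lemma 3 (Normalization).** *Fix a window length $N\ge R$. Suppose that nonzero positive semidefinite $d\times d$ matrices $\sigma(x)$, $x\in\{\pm1\}^N$, and CP maps $\Lambda_\pm$ satisfy*
$$\Lambda_c(\sigma(x))=w(c,x)\,\sigma(x^c).\tag{3}$$
*Then the chain has a model of dimension at most $d$.*

All proofs are in the technical appendix.

**An optimal quantum model of the spin chain.** We store two spins $u,v$ in one qubit as
$$\sigma_{a,b}(u,v)=\tfrac12\,(I+a\,uZ+b\,vX+b\,uvY),\tag{4}$$
where $X,Y,Z$ are the Pauli matrices. For $a,b>0$, these four operators form a basis of the $2\times2$ matrices. Call $(a,b)$ *admissible* if $0<b\le\min(a/4,\,1-a)$. Then $a^2+2b^2\le(a+b)^2\le1$, so all four are density matrices.

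This tetrahedral encoding resembles a quantum random access code [16], and neither spin can be read from it with certainty. Equation (3), however, asks only that the state be multiplied by factors $1+\theta u$ and $1+\theta v$. These multiplications are linear maps, and adding noise can make a Hermiticity-preserving map CP [17]. We choose noise whose only effect is to lower $a$ and $b$. The next operation is then designed for the lowered values, so the noise causes no error in the output.

**Lemma 4 (Single-qubit moves).** *Let $|\theta|\le t<1$ and $a,b,a',b'>0$. Define linear maps by*
$$\mathcal U\,\sigma_{a,b}(u,v)=(1+\theta u)\,\sigma_{a',b'}(u,v),\qquad \mathcal V\,\sigma_{a,b}(u,v)=(1+\theta v)\,\sigma_{a',b'}(u,v).$$

*(a) If $(a,b)$ is admissible and $(a',b')=s(a,b)$ with $0<s\le1-4t/a$, then $\mathcal U$ is CP.*

*(b) If $(a,b)$ is admissible and $(a',b')=s(a,b)$ with $0<s\le1-2t/b$, then $\mathcal V$ is CP.*

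*(c) If $a=1-e$, $a'=1-4e/(1-t)$ and $b'\le eb$ for some $e>0$, then $\mathcal U$ is CP.*

*(d) If $a\ge1/2$, $0<\delta\le1/5$ and $c=\pm1$, then a CP map takes every $\sigma_{a,b}(u,v)$ to $\sigma_{1-\delta,\delta}(c,u)$.*

Moves (a) and (b) lose amplitude in proportion to the coupling. Their total cost therefore depends on the sum of the couplings and not on how many there are. Move (c) handles a coupling of any strength, at the price of a large reduction in $b$. Move (d) discards the older spin and makes room for a new one.

Now arrange $m$ qubits in a ring, with position $k$ holding the spins of ages $k$ and $k+m$. At each step, every qubit applies its two factors and advances one position. Each spin goes round twice, first as $u$ and then as $v$, and move (d) closes the ring.

**Lemma 5 (Ring memory).** *Let $t_1,\dots,t_{2m}\in[0,1)$. Suppose that, for some integer $0\le L\le m$,*
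$$5\sum_{L<k\le m}t_k+\frac{2}{\delta^{L+1}}\sum_{m<k\le2m}t_k\le\frac38,\qquad\text{where}\quad \delta=\frac15\prod_{k=1}^L\frac{1-t_k}{8}.\tag{5}$$
*Then there are $m$-qubit density matrices $\sigma(x)$, $x\in\{\pm1\}^{2m}$, with the following property. For each $c=\pm1$ and all real $\theta_k$ with $|\theta_k|\le t_k$, some CP map takes every $\sigma(x)$ to $\prod_k(1+\theta_kx_k)\,\sigma(x^c)$.*

*Condition (5) holds with $L=0$ if $\sum_kt_k\le1/27$.*

**Central Result.** *Put $m=\lceil R/2\rceil$ and $t_k=\tanh\beta|J_k|$. If (5) holds for some $0\le L\le m$, then in every field $B$,*
$$Q=\lceil R/2\rceil .$$
*In particular, this equality holds in the following cases.*

*(i) The temperature satisfies $T\ge27\sum_k|J_k|$.*

*(ii) The couplings are the first $R$ terms of a fixed absolutely summable sequence, $J_R\ne0$, and $R\ge R_0$. Here $T>0$ is arbitrary, and $R_0$ depends only on $T$ and the sequence.*

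For even $R$, this also fixes the least dimension at exactly $2^{R/2}$. The threshold in (i) has no separate dependence on $R$. For example, the square-lattice Ising model wound helically on a cylinder of circumference $R\ge2$ has $J_1=J_R=J$. It needs exactly $\lceil R/2\rceil$ qubits for $T\ge54|J|$, whatever the circumference.

The range $R_0$ can be very large at low temperature. By storing a little classical information as well, we obtain bounds that apply to shorter ranges and to couplings that are not summable. The second bound uses block counts, as in sliding-window algorithms [18].

**Proposition 1 (Slowly varying couplings).** *Let $0\le L<R$ and $\ell\ge1$ be integers.*

*(a) If $27\beta\sum_{k>L}|J_k|\le1$, then $Q\le L+\lceil (R-L)/2\rceil$.*

*(b) If $27\beta(\ell-1)\sum_{k>L}|J_k-J_{k+1}|\le1$, then*
$$Q\le L+\lceil (R-L)/2\rceil+\big\lceil(\lceil R/\ell\rceil+2)\log(\ell+1)\big\rceil .$$

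*Consequently, at every fixed temperature, $Q/R\to1/2$ for the truncations with $J_R\neq0$ of any sequence of bounded variation that tends to zero. This includes $J_k\propto k^{-\alpha}$ for every $\alpha>0$. For the Kac couplings $J_1=\dots=J_R=J/R$,*
$$Q\le R/2+(27\beta|J|+3)\log(R+1)+2 .$$

**Qualitative divergences.** The classical single-shot memory is $R$ bits at every finite positive temperature. The quantum memory can depend on temperature. To show this, we apply a bound of Lee, Wei and de Wolf [19] on positive semidefinite rank.

**Proposition 2 (Low temperature).** *Suppose that $\Delta=|J_R|-\sum_{k<R}|J_k|>0$. Then every model has $d\ge(1+\tanh\beta\Delta)^R$. In particular, $Q=R$ for $T\le2\Delta/\ln(2R)$.*

For any chain with $\Delta>0$, the least memories are therefore as follows.

| Class of models | $T\le 2\Delta/\ln(2R)$ | $T\ge27\sum_k\lvert J_k\rvert$ |
|---|---|---|
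| Classical | $R$ bits | $R$ bits |
| One pure state per causal state | $R$ qubits | $R$ qubits |
| All quantum models | $R$ qubits | $\lceil R/2\rceil$ qubits |

This is a single-shot divergence for every $R\ge2$. At $R=1$, the case studied in Ref. [4], all the entries coincide.

Taking $L=m$ in (5) reveals a second divergence. Start from any chain of range $m$, at any temperature, and add sufficiently weak couplings out to range $2m$, with $J_{2m}\ne0$. The classical memory doubles from $m$ to $2m$ bits, while $m$ qubits still suffice.

**Discussion.** Under condition (5), the square-root bound on quantum memory is attained, up to rounding to whole qubits, by ordinary thermal spin chains. No tuning of the couplings is needed. Mixed states, which do not lower the entropy of the nearest-neighbour chain, are indispensable for reaching this optimum at even range.

Our results concern exact simulation and the size of the register kept between steps. We do not claim that the models minimize entropy. Nor do we bound their gate cost, since the normalization in Lemma 3 acts on the whole register. The constant $27$ is not optimized, and we have not determined $Q$ in general when (5) fails, for example for a Dyson–Ising chain of fixed range as $T\to0$. It also remains open how closely pure models can approach $R/2$ qubits if they distinguish pasts with the same causal state.

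## TECHNICAL APPENDIX

**Proof of Lemma 1 (Rank bounds).** Fix $x'=(x_1,\dots,x_{R-1})$. The two rows $(x',\pm1)$ of $W$ are supported on the two columns $(\pm1,x')$. The resulting $2\times2$ block has determinant $2\sinh(2\beta J_R)\neq0$. These blocks partition the rows and columns, so $W$ is invertible.

By (2), the transition matrix $\Pi$ on windows is diagonally similar to $W/\mu$. Hence $\Pi$ and $\Pi^R$ are invertible. The entry $\Pi^R(x,y)$ is the probability that the next $R$ spins form the window $y$. Distinct windows thus predict distinct futures, and so they are the causal states.

Given a model, choose one past ending in each window $x$, and call its state $\rho_x$. Running the model for $R$ steps defines a measurement $\{M_y\}$ with
$$\Pi^R(x,y)=\operatorname{Tr}(\rho_xM_y).\tag{6}$$
The $2^R$ matrices $\rho_x$ are therefore linearly independent, as are the $M_y$. This gives $d^2\ge2^R$ in general, and $d\ge2^R$ if the $\rho_x$ are diagonal. ∎

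The same proof applies to any stationary hidden Markov generator, classical or quantum. One takes $\rho_x$ to be its state conditioned on the last $R$ outputs.

**Proof of Lemma 2 (Limits of pure states).** Let $\psi_x$ be the vector assigned to window $x$. By (1), every Kraus operator of $\mathcal E_c$ maps $\psi_x$ to a multiple of $\psi_{x^c}$. Vectors assigned to different windows are not parallel, because their futures differ.

Suppose that $\sum_x\alpha_x\psi_x=0$ is a nontrivial relation of minimal support. Let $k$ be the least age at which the windows in its support do not all agree. Put
$$\phi=\sum_{x:\,x_k=1}\alpha_x\psi_x=-\sum_{x:\,x_k=-1}\alpha_x\psi_x .$$
Minimality gives $\phi\neq0$.

Let $A$ be any product of $R-k$ Kraus operators, with $A=I$ if $k=R$. After the corresponding outputs, only $x_1,\dots,x_k$ remain from the old window. All windows in the first sum therefore lead to one window, and all those in the second lead to another. These two windows differ in their oldest spin. Thus $A\phi$ is a multiple of each of two nonparallel vectors, so $A\phi=0$.

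Trace preservation now gives $\|\phi\|^2=\sum_A\|A\phi\|^2=0$, a contradiction. Hence the $\psi_x$ are linearly independent and $d\ge2^R$.

Finally, suppose that a pure model has $d^2=2^R$. The $M_y$ in (6) then span all $d\times d$ matrices, so a state is determined by the statistics of its next $R$ outputs. It therefore depends only on the causal state. The first part gives $d\ge2^R$, which is impossible. ∎

**Proof of Lemma 3 (Normalization).** By (3), the Kraus operators of $\Lambda_c$ map the support of $\sigma(x)$ into that of $\sigma(x^c)$. We may thus restrict to the support of $\sum_x\sigma(x)$ and assume that this sum is positive definite.

Put $\Lambda=\Lambda_++\Lambda_-$ and $G_n=\mu^{-n}(\Lambda^\dagger)^n(I)\ge0$. By the Perron–Frobenius theorem,
$$\operatorname{Tr}\big(G_n\sigma(x)\big)=\mu^{-n}\sum_yW^n(x,y)\operatorname{Tr}\sigma(y)\longrightarrow\gamma\,h(x)$$
for some $\gamma>0$. Summing over $x$ shows that the $G_n$ are bounded. Any limit point $G$ of their Cesàro averages satisfies
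$$G\ge0,\qquad\Lambda^\dagger(G)=\mu G,\qquad\operatorname{Tr}\big(G\sigma(x)\big)=\gamma h(x).$$

Let $A$ range over the Kraus operators of $\Lambda_\pm$. If $G\phi=0$, then $\sum_A\|G^{1/2}A\phi\|^2=\mu\langle\phi,G\phi\rangle=0$. Taking inverses on the support of $G$, we obtain
$$G^{1/2}A=G^{1/2}AG^{-1/2}G^{1/2}.$$
On that support, define $\mathcal E_c$ by replacing each Kraus operator $A$ of $\Lambda_c$ with $\mu^{-1/2}G^{1/2}AG^{-1/2}$. The identity $\Lambda^\dagger(G)=\mu G$ makes $\mathcal E_++\mathcal E_-$ trace preserving. The density matrices $\rho_x=G^{1/2}\sigma(x)G^{1/2}/(\gamma h(x))$ satisfy
$$\mathcal E_c(\rho_x)=\frac{w(c,x)\,h(x^c)}{\mu\,h(x)}\,\rho_{x^c}.$$
By (2), this is (1). ∎

**Proof of Lemma 4 (Single-qubit moves).** By Choi's theorem [20], a linear map $\Lambda$ on $2\times2$ matrices is CP exactly when
$$C_\Lambda=\sum_{S\in\{I,X,Y,Z\}}\Lambda(S)\otimes S^{\mathsf T}\ge0 .$$

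Suppose that the matrix of $\Lambda$ in the Pauli basis is real, with diagonal $(1,s,s,s)$ and $0\le s\le1$. The diagonal contributes $(1-s)I\otimes I+2s|\Omega\rangle\langle\Omega|$ to $C_\Lambda$, where $|\Omega\rangle=|00\rangle+|11\rangle$. Each off-diagonal entry multiplies an operator of norm one. Hence $\Lambda$ is CP if the absolute values of its off-diagonal entries sum to at most $1-s$.

Put $r=b'/b$. Comparing the coefficients of $1,u,v,uv$ in the definitions gives
$$\begin{aligned}
\mathcal U(I)&=I+\theta a'Z, & \mathcal V(I)&=I+\theta b'X,\\
\mathcal U(Z)&=(a'Z+\theta I)/a, & \mathcal V(Z)&=(a'Z+\theta b'Y)/a,\\
\mathcal U(X)&=r(X+\theta Y), & \mathcal V(X)&=(b'X+\theta I)/b,\\
\mathcal U(Y)&=r(Y+\theta X), & \mathcal V(Y)&=(b'Y+\theta a'Z)/b .
\end{aligned}$$

(a) The diagonal is $(1,s,s,s)$, and the off-diagonal sum is at most
$$t\,(a'+1/a+2s)\le4t/a\le1-s .$$

(b) The diagonal is again $(1,s,s,s)$. Admissibility gives $b\le1/5$, $b/a\le1/4$ and $a+b\le1$. The off-diagonal sum is therefore at most
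$$\frac tb\Big(b^2+\frac{b^2}{a}+1+a\Big)\le\frac tb\,(b+1+a)\le\frac{2t}b\le1-s .$$

(c) The terms $S=X,Y$ contribute
$$r\,(X\otimes X-Y\otimes Y)+r\theta\,(Y\otimes X-X\otimes Y)$$
to $C_{\mathcal U}$. The first bracket is supported on the span of $|00\rangle,|11\rangle$, and the second on the span of $|01\rangle,|10\rangle$. Each has norm $2$, so this contribution has norm $2r\le2e$.

The terms $S=I,Z$ give a diagonal matrix. Let $z',z$ be the eigenvalues of $Z$ on the two factors, and put $\eta=\theta z$. The corresponding entry, multiplied by $a$, is
$$a+\eta+zz'a'(1+\eta a)\ \ge\ a-a'+\eta(1-aa')\ \ge\ a-a'-t(1-aa').$$
Write $e'=1-a'=4e/(1-t)$. Since $1-aa'\le e+e'$, the last expression is at least $(1-t)e'-2e=2e$. As $a\le1$, every diagonal entry is at least $2e$. Hence $C_{\mathcal U}\ge0$.

(d) Measure $Z$, and on outcome $z$ prepare $\sigma_{1-\delta,\delta/a}(c,z)$. This is a density matrix because
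$$(1-\delta)^2+2\delta^2/a^2\le1-2\delta+9\delta^2\le1 .$$
On input $\sigma_{a,b}(u,v)$, the mean of $z$ is $au$. Expression (4) is affine in its second spin, so the output is $\sigma_{1-\delta,\delta}(c,u)$. ∎

**Proof of Lemma 5 (Ring memory).** We construct admissible pairs $(a_k,b_k)$, $1\le k\le m+1$, depending only on the $t_k$ and $L$. They will satisfy $(a_1,b_1)=(1-\delta,\delta)$ and $a_{m+1}\ge1/2$. They will also make each map
$$\sigma_{a_k,b_k}(u,v)\longmapsto(1+\theta_ku)(1+\theta_{k+m}v)\,\sigma_{a_{k+1},b_{k+1}}(u,v),\qquad 1\le k\le m,\tag{7}$$
completely positive.

*Positions $k\le L$.* Set $e_1=\delta$ and $e_{k+1}=8e_k/(1-t_k)$. These numbers increase to $e_{L+1}=1/5$. For $k\le L+1$, put
$$(a_k,b_k)=(1-e_k,\ \delta^k).$$
This pair is admissible, since $\delta^k\le e_k\le1/5$.

Fix $k\le L$ and let $s=(1-2e_k)/(1-e_k)$, so that $s\ge1/2$. Condition (5) gives $2t_{k+m}\le\delta^{L+1}$. Hence
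$$1-s\ge e_k\ge\delta\ge 2t_{k+m}/\delta^k .$$
Move (b) therefore applies the factor $1+\theta_{k+m}v$ and leads to the pair $(1-2e_k,\,s\delta^k)$.

Next use move (c) with $t=t_k$, $e=2e_k$ and $b'=\delta^{k+1}$. It is allowed because $b'/b=\delta/s\le2e_k$. It applies the factor $1+\theta_ku$ and leads to $(1-e_{k+1},\delta^{k+1})$. The composition is (7).

*Positions $L<k\le m$.* Set $\lambda_{L+1}=1$ and
$$\lambda_{k+1}=\lambda_k-5t_k-\frac{2t_{k+m}}{\delta^{L+1}},\qquad(a_{k+1},b_{k+1})=\lambda_{k+1}\Big(\frac45,\ \delta^{L+1}\Big).$$
By (5), every $\lambda_k$ lies in $[5/8,1]$, so $a_{m+1}\ge1/2$. Every pair $\lambda(4/5,\delta^{L+1})$ with $0<\lambda\le1$ is admissible.

Lowering $\lambda$ by $5t_k$ rescales the pair by a factor $s$ with $1-s=5t_k/\lambda=4t_k/a$. This is move (a). Lowering it further by $2t_{k+m}/\delta^{L+1}$ gives $1-s=2t_{k+m}/b$, where $b$ is the current value. This is move (b). Their composition is (7).

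*Closing the ring.* Define
$$\sigma(x)=\bigotimes_{k=1}^m\sigma_{a_k,b_k}(x_k,x_{k+m}).$$
Apply (7) to every qubit. This produces the factor $\prod_{k=1}^{2m}(1+\theta_kx_k)$.

For $k<m$, move qubit $k$ to position $k+1$. It has parameters $(a_{k+1},b_{k+1})$ and holds $(x_k,x_{k+m})=(x^c_{k+1},x^c_{k+1+m})$, as required.

Apply move (d) to qubit $m$ and place it first. It then has parameters $(a_1,b_1)$ and holds $(c,x_m)=(x^c_1,x^c_{m+1})$. The result is $\prod_k(1+\theta_kx_k)\,\sigma(x^c)$. The whole operation is CP, being composed of tensor products of CP maps and a permutation of qubits.

Finally, $L=0$ gives $\delta=1/5$. The left side of (5) is then at most $10\sum_kt_k$, and $10/27<3/8$. ∎

**Proof of the Central Result.** Use windows of length $2m\ge R$. The Boltzmann weight factorizes as
$$w(c,x)=e^{\beta cB}\prod_k\cosh(\beta J_k)\,\prod_k\big(1+c\tanh(\beta J_k)\,x_k\big).$$
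Apply Lemma 5 with $\theta_k=c\tanh\beta J_k$. Multiply the resulting map by the positive prefactor, which does not depend on $x$. This gives (3) on $m$ qubits. Lemma 3 yields $Q\le m$, and Lemma 1 yields $Q\ge m$.

In case (i), $\sum_kt_k\le\beta\sum_k|J_k|\le1/27$, so (5) holds with $L=0$.

In case (ii), take sums over the untruncated sequence. First choose $L$ with $\beta\sum_{k>L}|J_k|\le1/20$. This fixes $\delta>0$, independently of $R\ge L$. Then choose $m_0\ge\max(L,1)$ with $\beta\sum_{k>m_0}|J_k|\le\delta^{L+1}/16$. For every $R\ge R_0=2m_0$, the left side of (5) is at most $1/4+1/8=3/8$. ∎

**Proof of Proposition 1 (Slowly varying couplings).** Put $m=\lceil(R-L)/2\rceil$. Store $x_1,\dots,x_L$ in a classical register and $x_{L+1},\dots,x_{L+2m}$ in a ring of $m$ qubits. The spin entering the ring is $x_L$, or $c$ if $L=0$, so it is available classically.

(a) Lemma 5 applies to the ring with $t_k=\tanh\beta|J_{L+k}|$. Let $\Lambda_c$ read the register, apply the ring map with $\theta_k=c\tanh\beta J_{L+k}$, multiply by the remaining positive factor of $w(c,x)$, and update the register. That factor depends only on $c$ and the register. Thus $\Lambda_c$ is CP and satisfies (3), and Lemma 3 gives the bound.

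(b) Put $n=\lceil R/\ell\rceil$ and use windows of length $L+R+2\ell$. For each clock value $\tau\in\{0,\dots,\ell-1\}$, define blocks of ages
$$I_0=\{L+1,\dots,L+\tau\},\qquad I_j=\{L+\tau+(j-1)\ell+1,\dots,L+\tau+j\ell\}\quad(1\le j\le n).$$
These cover $L+1,\dots,R$, and $I_0$ is empty when $\tau=0$. Add to the classical register the clock and the number of up spins in each block. Call its contents $g_\tau(x)$.

The register can be updated from its contents and $c$ alone. The spin entering the ring joins $I_0$, and the clock advances. When the clock wraps round, the counts shift by one block and the last count is dropped. This takes $g_\tau(x)$ to $g_{\tau+1\bmod\ell}(x^c)$.

Let $k^*$ be the largest age in the block containing $k$. Then
$$\sum_kJ_kx_k=\sum_{k\le L}J_kx_k+\sum_{j:\,I_j\neq\emptyset}J_{\max I_j}\sum_{k\in I_j}x_k+\sum_{L<k\le R}(J_k-J_{k^*})\,x_k .$$
Ages above $R$ contribute nothing, since there $J_k=J_{k^*}=0$. The register determines the first two terms. For every clock value,
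$$|J_k-J_{k^*}|\le D_k:=\sum_{i=k}^{k+\ell-2}|J_i-J_{i+1}|,$$
and the hypothesis gives $\beta\sum_{k>L}D_k\le1/27$. Lemma 5, with $t_k=\tanh\beta D_{L+k}$, therefore supplies one family of ring states $\sigma_{\rm ring}(x)$ that handles the third term for all clock values.

Define $\Lambda_c$ as in (a), using these residual couplings in the ring, and put
$$\sigma(x)=\sum_{\tau=0}^{\ell-1}|g_\tau(x)\rangle\langle g_\tau(x)|\otimes\sigma_{\rm ring}(x).$$
Each summand is mapped to $w(c,x)$ times the cyclically next summand of $\sigma(x^c)$, so (3) holds. The dimension is at most $2^{L+m}(\ell+1)^{n+2}$, and Lemma 3 gives the bound.

For a sequence of bounded variation tending to zero, truncation does not increase $\sum_{k>L}|J_k-J_{k+1}|$. For each fixed $\ell$, one value of $L$ therefore works for all large $R$. This gives $\limsup Q/R\le\frac12+\frac{\log(\ell+1)}{\ell}$. Letting $\ell\to\infty$ and using Lemma 1 proves the limit.

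For the Kac couplings, take $L=0$ and $\ell=\min\{R,\,1+\lfloor R/(27\beta|J|)\rfloor\}$. The total variation is $|J|/R$, so (b) applies, with $\lceil R/\ell\rceil\le27\beta|J|+1$. ∎

**Proof of Proposition 2 (Low temperature).** We use Theorem 24 of Ref. [19], in transposed form. It states that if the rows of a matrix $K$ are probability distributions, and $K(x,y)=\operatorname{Tr}(E_xF_y)$ with $d\times d$ positive semidefinite $E_x,F_y$, then $d\ge\sum_y\max_xK(x,y)$.

Let $y$ be the window reached $R$ steps after $x$. The spins $x_i$ and $y_j$ lie at distance $R-j+i$. The field exerted by $x$ on $y_j$ is thus
$$f_j(x)=\sum_{i\le j}J_{R-j+i}\,x_i .$$
By (2), $\Pi^R$ agrees, up to positive row and column factors, with the stochastic matrix
$$K(x,y)=\prod_{j=1}^R\frac{1+y_j\tanh\beta f_j(x)}2 .$$
Absorbing those factors into (6) gives a factorization of $K$ of size $d$.

For each $y$, choose $x=\operatorname{sgn}(J_R)\,y$. Then $y_jf_j(x)\ge\Delta$ for every $j$. Summing over $y$ gives
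$$d\ge(1+\tanh\beta\Delta)^R=\frac{2^R}{(1+e^{-2\beta\Delta})^R}.$$
If $T\le2\Delta/\ln(2R)$, the denominator is at most $(1+\frac1{2R})^R<2$. Hence $d>2^{R-1}$ and $Q\ge R$. Storing the window gives $Q\le R$. ∎

## References

[1] J. P. Crutchfield and K. Young, Phys. Rev. Lett. **63**, 105 (1989).

[2] J. P. Crutchfield and D. P. Feldman, Phys. Rev. E **55**, R1239 (1997).

[3] M. Gu, K. Wiesner, E. Rieper and V. Vedral, Nat. Commun. **3**, 762 (2012).

[4] W. Y. Suen, J. Thompson, A. J. P. Garner, V. Vedral and M. Gu, *The classical–quantum divergence of complexity in modelling spin chains*, Quantum **1**, 25 (2017); arXiv:1511.05738.

[5] A. Monras, A. Beige and K. Wiesner, arXiv:1002.2337.

[6] J. Thompson, A. J. P. Garner, J. R. Mahoney, J. P. Crutchfield, V. Vedral and M. Gu, Phys. Rev. X **8**, 031013 (2018).

[7] S. P. Loomis and J. P. Crutchfield, J. Stat. Phys. **176**, 1317 (2019).

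[8] Q. Liu, T. J. Elliott, F. C. Binder, C. Di Franco and M. Gu, Phys. Rev. A **99**, 062110 (2019).

[9] T. J. Elliott, C. Yang, F. C. Binder, A. J. P. Garner, J. Thompson and M. Gu, Phys. Rev. Lett. **125**, 260501 (2020).

[10] P. M. Riechers and T. J. Elliott, *Identifiability and minimality bounds of quantum and post-quantum models of classical stochastic processes*, arXiv:2509.03004.

[11] C. Aghamohammadi, J. R. Mahoney and J. P. Crutchfield, Sci. Rep. **7**, 6735 (2017).

[12] C. Yang, M. Florido-Llinàs, M. Gu and T. J. Elliott, *Dimension reduction in quantum sampling of stochastic processes*, arXiv:2404.10338.

[13] J. Gouveia, P. A. Parrilo and R. R. Thomas, Math. Oper. Res. **38**, 248 (2013).

[14] J. R. Mahoney, C. Aghamohammadi and J. P. Crutchfield, Sci. Rep. **6**, 20495 (2016).

[15] M. Fannes, B. Nachtergaele and R. F. Werner, Commun. Math. Phys. **144**, 443 (1992).

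[16] A. Ambainis, A. Nayak, A. Ta-Shma and U. Vazirani, J. ACM **49**, 496 (2002).

[17] P. Horodecki and A. Ekert, Phys. Rev. Lett. **89**, 127902 (2002).

[18] M. Datar, A. Gionis, P. Indyk and R. Motwani, SIAM J. Comput. **31**, 1794 (2002).

[19] T. Lee, Z. Wei and R. de Wolf, *Some upper and lower bounds on PSD-rank*, arXiv:1407.4308.

[20] M.-D. Choi, Linear Algebra Appl. **10**, 285 (1975).
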